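# Lifted Cover Inequalities for 0-1 Knapsack Problems: Easy and Hard Weight Sets

Claude

*Autonomous unpublished manuscript*

Branch-and-cut with simple lifted cover inequalities is known to need exponentially many nodes on knapsacks whose feasible set is defined by the weights 2 and 3. We ask which finite weight sets $W$ have this effect when all sequential lifted cover inequalities (LCIs) are available. As in the known example, branching is on variables, and the constraint given to the algorithm may be any inequality with the same 0-1 solutions. The main result is that the worst-case size of a smallest search tree is bounded independently of the number $n$ of variables if $W$ is totally ordered by divisibility, and is $\Omega(2^{n/2})$ otherwise. It is always $O(2^{(1-1/\omega)n})$, where $\omega$ is the width of $W$ under divisibility, and this is tight when $\omega\le 2$ and when $W=\{1,\dots,\Delta\}$. We also determine the sets $W$ for which LCIs and bounds always describe the knapsack polytope.

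*Subject classifications:* Integer programming.
*Other key words:* Cutting plane, branch-and-cut, knapsack polytope, divisibility.

---

Let $N=\{1,\dots,n\}$ be a set of items with positive integer weights $a_j$, let $b\ge\max_j a_j$ be an integer, and let

$$P=\{x\in B^n : ax\le b\},\qquad B=\{0,1\}.$$

We identify a 0-1 point with the set of its items, and write $x(S)=\sum_{j\in S}x_j$ and $a(S)=\sum_{j\in S}a_j$. A *cover* is a set whose weight exceeds the capacity.

Take disjoint sets $C_1,C_2$ such that $|C_1|\ge2$ and $C_1$ is a minimal cover for the capacity $b-a(C_2)$. The inequality $x(C_1)\le|C_1|-1$ is valid when the variables in $C_2$ are fixed to 1 and those outside $C_1\cup C_2$ are fixed to 0. Release the fixed variables one at a time, giving each the strongest valid coefficient. A variable fixed to 0 is *lifted up*, which is allowed only if it fits in the current capacity. A variable fixed to 1 is *lifted down*. The result is a *lifted cover inequality* (LCI). It has nonnegative integer coefficients and defines a facet of $conv(P)$; see [2, 7, 12]. It is *simple* if $C_2=\emptyset$. LCIs depend only on the set $P$. Treating an LCI as a new knapsack constraint and repeating the procedure gives LCIs of *higher order*.

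Jeroslow [10] and Chvátal [3] gave knapsack problems that are hard for branch-and-bound. Gu, Nemhauser, and Savelsbergh [7] proved a lower bound of $2^{n/20}$ nodes for branch-and-cut with simple LCIs of any order. Their feasible set has weights 2 and 3, and the algorithm receives it through a perturbed constraint. Hunsaker and Tovey [9] showed that Chvátal's random instances, whose weights are exponentially large, also resist all simple LCIs. Neither result allows down-lifting.

On the positive side, Laurent and Sassano [11] showed that cover inequalities suffice for weakly superincreasing weights. Complete descriptions of $conv(P)$ are known for two distinct weights (Weismantel [15], Dahl and Foldnes [4]) and for divisible weights (Pochet and Weismantel [13]). We will see that the latter description contains facets that are not LCIs. Hojny and Roy [8] report that knapsack constraints with few distinct weights are common in practice, and separate simple LCIs for them in polynomial time.

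In this article, we ask what makes the weights 2 and 3 hard, and what happens for other weights. Let $W$ be a finite set of positive integers and $\Delta=\max W$. We call $W$ a *chain* if it is totally ordered by divisibility. Its *width* $\omega$ is the largest size of a subset in which no element divides another. Let $T_W(n)$ be the number of nodes of a smallest search tree based on LCIs, in the worst case over instances with at most $n$ variables whose feasible set is defined by weights in $W$. Section 1 makes this precise.

In Section 2, we show that for a chain $W$, LCIs and bounds always describe $conv(P)$ if and only if $|W|\le2$ or the largest weight is at most three times the second smallest.

In Section 3, we show that for every chain, a bounded amount of branching makes up for the missing facets. It follows that $T_W(n)=O(2^{(1-1/\omega)n})$ for every $W$.

In Section 4, we show that $T_W(n)=\Omega(2^{n/2})$ whenever $W$ is not a chain, and that

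$$T_{\{1,\dots,\Delta\}}(n)=\Theta\big(2^{(1-1/\lceil\Delta/2\rceil)n}\big).$$

The lower bounds allow down-lifting and LCIs of every order. Like those in [7, 10], they use a constraint that is not the tightest representation of $P$. We also show that down-lifting can reduce an exponential tree to a single node. Throughout, constants in asymptotic notation depend on $W$.

## 1. Search Trees and Lifting Orders

A *$W$-instance* consists of a set $P$ as above with all $a_j\in W$, an integer objective $c$ to be maximized, and a *row*, which is any knapsack inequality whose set of 0-1 solutions is $P$.

A node of a search tree fixes a set $I_0$ of variables to 0 and a set $I_1$ to 1, and its two children fix one more variable. Its LP consists of the bounds, the fixings, the row, and all LCIs of $P$. A node may be a leaf only if its LP is infeasible or its LP value, rounded down, is at most $\max\{cx:x\in P\}$. We define $T_W(n)$ as the maximum, over $W$-instances with at most $n$ variables, of the minimum number of nodes in such a tree. Thus we do not charge for separation, for choosing branching variables, or for finding an optimal solution.

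If $a(I_1)\le b$, the *reduced knapsack* of the node has capacity $b-a(I_1)$ and consists of the free items that fit in this capacity.

**Proposition 1.** If $a(I_1)>b$, the LP of the node is infeasible. Otherwise, it forces every free variable outside the reduced knapsack to 0, and every LCI of the reduced knapsack is the restriction of an LCI of $P$.

**Proof.** Every minimal cover inequality is implied by a simple LCI and the bounds. If $a(I_1)>b$, then $I_1$ contains a minimal cover. If $a(I_1)\le b<a(I_1)+a_j$, then $I_1\cup\{j\}$ contains a minimal cover that includes $j$. For the last statement, add $I_1$ to $C_2$, follow the given lifting sequence, lift $I_1$ down, and lift the remaining variables up. ■

Given a valid inequality $\alpha x\le\beta$, a point of $P$ is *tight* if $\alpha x=\beta$. We do not distinguish between positive multiples of an inequality. The following is a restatement of sequential lifting.

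**Proposition 2.** Let $\alpha x\le\beta$ be valid with $\alpha\ge0$, let $z$ be tight, and order the items as $j_1,\dots,j_n$ with $\alpha_{j_1},\alpha_{j_2}>0$. Suppose that each $j_k$ with $k\ge2$ has a *witness*, i.e., a tight point that differs from $z$ at $j_k$ and agrees with $z$ at all later items. Then $\alpha x\le\beta$ is an LCI.

**Proof.** Comparing $z$ with the witness of $j_2$ shows that $\alpha_{j_1}=\alpha_{j_2}$ and that the two points take the values $(1,0)$ and $(0,1)$ on these items. Scale both coefficients to 1. Let $C_1=\{j_1,j_2\}$ and let $C_2$ consist of the other items of $z$. Because $C_1\cup C_2$ violates the inequality, $C_1$ is a minimal cover for $b-a(C_2)$. Lift in the given order. At each step the coefficient $\alpha_{j_k}$ is valid, and the witness shows that the step is allowed and that no stronger coefficient is valid. ■

A facet is *nontrivial* if it is not defined by a bound. Such a facet $\alpha x\le\beta$ has $\alpha\ge0$, and every linear function that is constant on its tight points is a multiple of $\alpha$. In particular, every variable takes both values on the tight points.

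A *class* of the facet is a maximal set of items with the same weight and the same positive coefficient. Since the items of a class are interchangeable, orders for Proposition 2 can be built by three rules.

1. A class $G$ can *start* the order if $|G|=1$, or if $z$ contains some but not all of $G$. In the latter case, begin with two items on which $z$ differs. Swaps within $G$ provide the witnesses.
2. A class $G$ can *follow* the set $S$ of items already placed if some tight point agrees with $z$ outside $S\cup G$ and has exactly one more, or one fewer, item of $G$ than $z$. First place the items that can make this change. Swaps provide witnesses for the others.
3. Items with coefficient zero are left out of $z$ and placed last. A witness is a tight point that contains the item and no other item with coefficient zero.

## 2. Facets for Divisible Weights

In this section, $W$ is a chain and $\alpha x\le\beta$ is a nontrivial facet. We describe its tight points by a recursion over blocks of items. The use of such blocks for divisible weights goes back to Pochet and Weismantel [13].

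Partition the support of $\alpha$ into *blocks* $E_1,\dots,E_h$. Let $w_j$ be the smallest weight in $E_j$ and let $L_j=a(E_j)$. We require that

- all items $i\in E_j$ have the same ratio $e_j=\alpha_i/a_i$;
- every multiple of $w_j$ in $[0,L_j]$ is the weight of a subset of $E_j$;
- $w_1\le\dots\le w_h$.

For example, the classes can serve as blocks. For $x\in P$, let $u_j(x)$ be the weight of $x$ in $E_j$, and define

$$\kappa_j(x)=b-\sum_{l>j}u_l(x),\qquad \Gamma_j=\{\kappa\in Z_+:\kappa\equiv b \pmod{w_j}\}.$$

For $\kappa\in\Gamma_j$, let $f_j(\kappa)$ be the largest value of $\alpha x$ over subsets of $E_1\cup\dots\cup E_j$ of weight at most $\kappa$. With $f_0=0$,

$$f_j(\kappa)=\max\{f_{j-1}(\kappa')+e_j(\kappa-\kappa') : \kappa'\in\Gamma_j,\ \kappa-L_j\le\kappa'\le\kappa\}. \tag{1}$$

A point $x\in P$ is tight if and only if, for every $j$, the value $\kappa_{j-1}(x)$ is a maximizer in (1) for $\kappa=\kappa_j(x)$. Conversely, every sequence of maximizers starting from $\kappa_h=b$ comes from a tight point. We call it a *tight sequence*.

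A *step* of $\Gamma_j$ is the interval between two consecutive points. We interpolate functions on $\Gamma_j$ linearly, and call a maximal interval on which a function is affine a *piece*. Let $\mu_j$ and $\nu_j$ be the smallest and largest maximizers of $f_{j-1}(\kappa)-e_j\kappa$ over $\Gamma_j$, and put

$$M_j=[\mu_j,\nu_j],\qquad J_j=[\mu_j,\nu_j+L_j].$$

If $f_{j-1}$ is concave, the maximizers in (1) are the points of $\Gamma_j\cap[\kappa-L_j,\kappa]$ nearest to $M_j$. Hence, for $\kappa\in\Gamma_j$,

$$f_j(\kappa)=\begin{cases}f_{j-1}(\kappa),&\kappa\le\mu_j,\\ f_{j-1}(\kappa-L_j)+e_jL_j,&\kappa\ge\nu_j+L_j,\end{cases} \tag{2}$$

and $J_j$ is a piece of $f_j$ with slope $e_j$. By induction, every $f_j$ is concave.

We use three consequences.

- There are several maximizers in (1) exactly when $\mu_j<\nu_j$ and $\kappa\in\operatorname{int}J_j$. They are consecutive points of $\Gamma_j$ in $M_j$.
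- If the restriction of $f_{j-1}$ to $\Gamma_j$ is affine over two or more steps, then by concavity $f_{j-1}$ itself is affine there.
- We have $\mu_1=\nu_1=\min\Gamma_1$, and a tight point has $\kappa_1\in\operatorname{int}J_1$ exactly when $0<u_1<L_1$.

**Proposition 3.** For every $j\ge2$, we have $\mu_j<\nu_j$, and some tight point has $\kappa_j\in\operatorname{int}J_j$.

**Proof.** Suppose this fails for $j=i\ge2$. We construct numbers $e'_j$ and functions $\varphi_j$ on $\Gamma_j$ that are affine on every piece of $f_j$, starting from $\varphi_0=0$.

By the second consequence above, the restriction of $\varphi_{j-1}$ to $\Gamma_j$ is affine on every piece of the restriction of $f_{j-1}$. Put $e'_i=1$. For $j\ne i$, let $e'_j$ be the slope of the restricted $\varphi_{j-1}$ on $M_j$ if $\mu_j<\nu_j$, and let $e'_j=0$ otherwise. Define $\varphi_j$ by (2), with $\varphi$ and $e'$ in place of $f$ and $e$, and make it affine on $J_j$. It is then affine on every piece of $f_j$.

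For every maximizer $\kappa'$ in (1), the construction gives

$$\varphi_j(\kappa)=\varphi_{j-1}(\kappa')+e'_j(\kappa-\kappa'),$$

except possibly when $j=i$, $\mu_i<\nu_i$, and $\kappa\in\operatorname{int}J_i$. By assumption, the exception does not occur at a tight point. So $\sum_j e'_ju_j(x)=\varphi_h(b)$ for all tight $x$. Because $e'_1=0$ and $e'_i=1$, this function is not a multiple of $\alpha$, a contradiction. ■

**Proposition 4.** If $|W|\le2$, or if $\Delta$ is at most three times the second smallest element of the chain $W$, then every nontrivial facet is an LCI.

**Proof.** The hypothesis implies $|W|\le3$. Take the classes as blocks, listing classes of equal weight by decreasing coefficient. If $h=1$, a tight point contains some but not all of $E_1$, and Rule 1 applies. So assume $h\ge2$.

We have $w_1<w_2$. Otherwise $e_2$ differs from the two slopes $e_1$ and $0$ of $f_1$ on $\Gamma_2=\Gamma_1$, so $\mu_2=\nu_2$. We also have $w_{h-1}<w_h$. Otherwise $h\ge3$, and $M_h$ and $J_{h-1}$ are different pieces of $f_{h-1}$. Since $b\in\operatorname{int}J_h$, every tight point has $\kappa_{h-1}\in M_h$, which contradicts Proposition 3 for $j=h-1$.

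Next, consider a tight sequence with $\kappa_2\in\operatorname{int}J_2$. We claim that $\kappa_1$ can be chosen so that, for a corresponding point $z$, the class $E_1$ starts the order and $E_2$ follows. There are two consecutive choices $\kappa',\kappa'+w_2\in M_2$, so Rule 2 applies to $E_2$ with either choice. If one of them is in $\operatorname{int}J_1$, take it. If neither is, then, because $f_1$ increases between them, $\kappa'=\mu_1$ and $\kappa'+w_2\ge\mu_1+L_1$. So $\Gamma_2$ misses $\operatorname{int}J_1$, and the variables of $E_1$ are equal at every tight point. This forces $|E_1|=1$ and proves the claim.

The claim settles $h=2$. It also settles $h=3$, because $b\in\operatorname{int}J_3$ lets $E_3$ follow.

Now let $h\ge4$. Then $E_2,\dots,E_{h-1}$ have a common weight $w$, and $w_h\le3w$. On $\Gamma_2$, the function $f_1$ has slope $e_1$ on an initial interval, then at most one step of smaller positive slope, and then slope 0. By Proposition 3 and (2), each of $e_2>\dots>e_{h-1}$ is one of these slopes. Hence $h=4$, $e_2=e_1$, and $\nu_2\in\operatorname{int}J_1$. With $\tau=\nu_2+L_2$,

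$$J_2=[\mu_2,\tau],\qquad M_3=[\tau,\tau+w],\qquad J_3=[\tau,\tau+w+L_3].$$

A tight point with $\kappa_2<\tau$ has $\kappa_3=\kappa_2$. By Proposition 3, the values of $\kappa_3$ at tight points, which all lie in $M_4$, therefore meet both $\operatorname{int}J_2$ and $\operatorname{int}J_3$. Since the slope of $f_3$ changes at $\tau$, the interval $M_4$ is a single step of $\Gamma_4$, with $\mu_4\in\operatorname{int}J_2$ and $\nu_4\in\operatorname{int}J_3$. Its length is at most $3w$, so one of two cases holds.

*Case 1: $\nu_4=\tau+w$.* Take $z$ with $\kappa_3=\kappa_2=\mu_4$, and place $E_1,E_2$ by the claim. A tight sequence with $(\kappa_3,\kappa_2)=(\tau+w,\tau+w)$ leaves $E_3$ empty, as $z$ does, and lets $E_4$ follow. One with $(\kappa_3,\kappa_2)=(\tau+w,\tau)$ then lets $E_3$ follow.

*Case 2: $\mu_4=\tau-w$.* Take $z$ with $(\kappa_3,\kappa_2,\kappa_1)=(\nu_4,\tau,\nu_2)$. It contains all of $E_2$, and $E_1$ can start. The tight sequences beginning with

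$$(\nu_4,\ \tau+w,\ \nu_2+w),\qquad(\tau-w,\ \tau-w,\ \nu_2-w),\qquad(\tau-w,\ \tau-w,\ \nu_2)$$

let $E_3$, $E_4$, and $E_2$ follow, in this order. ■

The factor three cannot be increased.

**Example 1.** Let $d\ge2$ and $t\ge4$. Take disjoint sets with $|S|=d+1$, $|R|=t-2$, $|R'|=2$, and one more item $0$, so that $n=d+t+2$. For the constraint

$$x(S)+d\,x(R)+d\,x(R')+td\,x_0\le(t+1)d,$$

consider

$$x(S)+d\,x(R)+x(R')+\big((t-2)d+2\big)x_0\le(t-1)d+2. \tag{3}$$

If $x_0=1$, only capacity $d$ remains, and if $x_0=0$, some other item must be omitted. So (3) is valid, and its tight points are:

- (a) item 0 and all but one item of $S$;
- (b) all items except item 0 and one item of $S$;
- (c) item 0 and one item of $R$;
- (d) all items except item 0 and one item of $R'$.

A linear function that is constant on these points has a common coefficient on $S\cup R'$, by (b) and (d), and $d$ times that coefficient on $R$, by (a) and (c). Its coefficient on $x_0$ is then determined. Hence (3) defines a facet.

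If (3) were an LCI, then $n-1$ affinely independent tight points would agree in the variable lifted last. Families (a) and (b) have $d+1$ points each and are translates of each other, so together they contain at most $d+2$ affinely independent points. Families (c) and (d) have $t$ points in total, and at least two each. Fixing a variable of $R$ to 1 removes (a) and a point of (c). Fixing a variable of $R'$ to 0 removes (b) and a point of (d). Every other fixing removes all of (c) or all of (d). In each case at most $d+t=n-2$ affinely independent points remain. So (3) is not an LCI.

**Theorem 5.** Let $W$ be a finite chain. LCIs and bounds describe $conv(P)$ for every knapsack with weights in $W$ if and only if $|W|\le2$ or $\Delta$ is at most three times the second smallest element of $W$.

**Proof.** Sufficiency is Proposition 4. Any other chain contains a multiple of $\{1,d,td\}$ with $d\ge2$ and $t\ge4$, and Example 1 applies. ■

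## 3. Upper Bounds on the Number of Nodes

The facet in Example 1 has classes with few items. We show that, for chains, this is the only obstruction, and that branching on a bounded number of variables removes it. In Propositions 6–8, $W$ is a chain.

**Proposition 6.** A nontrivial facet in which every class has total weight at least $7\Delta$ is an LCI.

**Proof.** Take as blocks the maximal sets of items with the same positive ratio, so that $e_1,\dots,e_h$ are distinct. Let $G_j$ be the class of items of weight $w_j$ in $E_j$, and let $H_j=E_j\setminus G_j$. Because $a(G_j)\ge\Delta$, every multiple of $w_j$ in $[0,L_j]$ is the weight of a subset of $E_j$, as required.

*Step 1: Tight points are close to each other.* By (2) and induction, a piece of $f_j$ with at least two steps has slope in $\{0,e_1,\dots,e_j\}$. Together with Proposition 3, this shows that $M_j$ is a single step for $j\ge2$.

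At a tight point, $\kappa_{j-1}$ is the median of $\kappa_j-L_j$, $\kappa_j$, and some point of $M_j$. A median changes by at most the largest change in its arguments. Starting from $\kappa_h=b$, we obtain for all tight $x,y$ and all $j$

$$|\kappa_j(x)-\kappa_j(y)|\le\Delta,\qquad|u_j(x)-u_j(y)|\le2\Delta. \tag{4}$$

*Step 2: For $j<h$, an endpoint of $M_{j+1}$ lies in $\operatorname{int}J_j$.* We prove this together with the following invariant: $w_1<\dots<w_j$, and $J_j$ has on each side an adjacent piece of $f_j$ of length at least

$$\lambda_j=7\Delta-2(w_2+\dots+w_j),$$

except that $J_1$ begins at the left end of the domain. The invariant holds for $j=1$. Distinct weights of a chain add up to less than $2\Delta$, so the invariant gives $\lambda_j>3\Delta$.

Assume the invariant for some $j<h$. By Proposition 3, both endpoints of $M_{j+1}$ are values of $\kappa_j$ at tight points. Also, some tight point has $\kappa_j\in J_j$. For $j\ge2$ this is Proposition 3, and for $j=1$ it holds because some tight point omits an item of $E_1$. By (4), $M_{j+1}$ is covered by $J_j$ and its adjacent pieces. By Step 1, none of these has slope $e_{j+1}$, which is the average slope of $f_j$ on $M_{j+1}$. Thus an endpoint $\tau$ of $J_j$ lies in the interior of $M_{j+1}$.

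It follows that $w_{j+1}>w_j$. Since $J_j$ is longer than $\Delta$, it also follows that an endpoint of $M_{j+1}$ lies in $\operatorname{int}J_j$.

Both pieces of $f_j$ that meet at $\tau$ have length at least $\lambda_j$. Removing the part inside $M_{j+1}$ and rounding the far end to $\Gamma_{j+1}$ shortens each by less than $2w_{j+1}$. By (2), the invariant holds for $j+1$.

*Step 3: Choice of $z$.* We have $b\in\operatorname{int}J_h$, by Proposition 3 if $h\ge2$ and by nontriviality if $h=1$. If $j\ge2$ and $\kappa_j\in\operatorname{int}J_j$, both endpoints of $M_j$ are maximizers in (1). By Step 2, there is therefore a tight sequence with $\kappa_j\in\operatorname{int}J_j$ for every $j\ge1$. Let $\bar u_j=\kappa_j-\kappa_{j-1}$.

Choose a maximal $Z_j\subseteq H_j$ with $a(Z_j)\le\max\{0,\bar u_j-3\Delta\}$. For a tight point $y$, put $r_j(y)=u_j(y)-a(Z_j)$. By (4),

$$r_j(y)\ge\Delta\ \text{ if }Z_j\ne\emptyset,\qquad r_j(y)<6\Delta\le a(G_j)-\Delta\ \text{ if }Z_j\ne H_j. \tag{5}$$

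Hence $0\le r_j(y)\le a(G_j)$ in all cases. Every tight sequence can therefore be realized by a point that meets each $H_j$ exactly in $Z_j$. Let $z$ realize the chosen sequence in this way.

*Step 4: The order.* By (5) and $0<\bar u_1<L_1$, the point $z$ contains some but not all of $G_1$, so $G_1$ can start. For $j=2,\dots,h$, replace $\kappa_{j-1}$ by the other endpoint of $M_j$, complete the tight sequence, and realize it as in Step 3 without changing the later blocks. This shows that $G_j$ can follow $G_1,\dots,G_{j-1}$.

Now place the items of $H_1\cup\dots\cup H_h$ in any order. For $i\in H_j$, take a tight $y$ with $y_i\ne z_i$.

- If $i\notin Z_j$, then $r_j(y)-a_i\ge0$. This follows from (5) if $Z_j\neq\emptyset$, and from $y_i=1$ if $Z_j=\emptyset$.
- If $i\in Z_j$, then $r_j(y)+a_i\le a(G_j)$. This follows from (5) if $Z_j\ne H_j$, and from $y_i=0$ if $Z_j=H_j$.

So the sequence of $y$ is realized by a point that differs from $z$ at $i$ and at no other item of $H_1\cup\dots\cup H_h$. This is a witness for $i$. Rule 3 and Proposition 2 complete the proof. ■

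**Proposition 7.** For $x,y\in P$, the items on which $x$ and $y$ differ can be partitioned into sets, called *exchanges*, each containing weight at most $\Delta$ from $x$ and at most $\Delta$ from $y$, such that applying any subset of the exchanges to $x$ gives a point of $P$.

**Proof.** Add dummy items of weight $\min W$ to the lighter of $x\setminus y$ and $y\setminus x$ until their weights are equal. A set of items of total weight at least $\Delta$ has a subset of weight exactly $\Delta$, found by taking items in nonincreasing order of weight. Repeatedly pair such a subset from one side with one from the other, and finally pair the remainders. With the dummies included, each exchange preserves the total weight $\max\{ax,ay\}\le b$. Now delete the dummies. ■

**Proposition 8.** Suppose that $N$ is partitioned into groups, each of total weight at least $7\Delta$, and that $a$ and $c$ are constant on each group. Then the maximum of $cx$ subject to the bounds and the LCIs equals its maximum over $P$.

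**Proof.** Let $\Pi$ be the image of $conv(P)$ under the map that records $x(G)$ for every group $G$. It is full-dimensional, and $cx$ depends only on the image of $x$. It suffices to show that each facet of $\Pi$, written as an inequality $\alpha x\le\beta$, follows from bounds and LCIs.

If it involves a single group $G$, of item weight $w$, it is $x(G)\ge0$ or $x(G)\le\min\{|G|,\lfloor b/w\rfloor\}$. This follows from the bounds, or from a simple LCI that starts with a minimal cover in $G$ and lifts the rest of $G$ first.

Otherwise, for each group $G$ there are tight points $x,y$ with $x(G)<y(G)$. No exchange between them increases $\alpha x$, and their total effect is zero, so each preserves tightness. If $x(G)=0$, apply one exchange that increases $x(G)$. In either case, we have a tight point containing some but not all of $G$.

By swaps, a linear function that is constant on the tight points has equal coefficients within each group. It is then a function on $\Pi$ that is constant on the facet, and hence a multiple of $\alpha$. So $\alpha x\le\beta$ is a nontrivial facet of $conv(P)$. Its classes are unions of groups, and Proposition 6 applies. ■

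We reduce an arbitrary objective to this case by branching on a core of items. The idea of a core is due to Balas and Zemel [1], and exchange arguments of this kind are standard in proximity results; see [6].

**Theorem 9.** If $W$ is a finite chain, then $T_W(n)\le2^{32\Delta}$ for all $n$. For every finite $W$ of width $\omega$,

$$T_W(n)\le2^{32\Delta+1}\,2^{(1-1/\omega)n}.$$

**Proof.** Let $W$ be a chain and let $\hat x$ be an optimal solution. For each weight $w$, form two lists of items of that weight: those in $\hat x$, by nondecreasing $c_j$, and those outside $\hat x$, by nonincreasing $c_j$.

If a list has total weight less than $8\Delta$, put all of it in the *core*. Otherwise, put its first $\Delta/w$ items in the core, and give the remaining items the objective coefficient of the last of these. The remaining items then form a group of total weight at least $7\Delta$. Call the new objective $c'$. The core has fewer than $\sum_{w\in W}16\Delta/w<32\Delta$ items.

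Coefficients were lowered only in $\hat x$ and raised only outside it. Hence

$$c(x-\hat x)\le c'(x-\hat x)\quad\text{for all }x\in[0,1]^n. \tag{6}$$

Moreover, $\hat x$ is optimal for $c'$. Otherwise, by Proposition 7, a single exchange improves it. This exchange uses at most $\Delta/w$ items from each list of weight $w$. Replacing them by equally many items from the front of the list preserves feasibility and does not reduce the gain. On those items $c'=c$, which contradicts the optimality of $\hat x$ for $c$.

Branch on all core variables. By Propositions 1 and 8, every feasible point $x$ of the LP at a resulting node has $c'x\le c'\hat x$. By (6), $cx\le c\hat x$, so the node can be a leaf. This tree has at most $2^{32\Delta}$ nodes, and the row was not used.

In general, Dilworth's theorem [5] says that a finite partial order of width $\omega$ is a union of $\omega$ chains. One of these chains accounts for at least a fraction $1/\omega$ of the items. Branch on all other items. By Proposition 1, the first part applies to the reduced knapsack at each resulting feasible node. ■

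## 4. Lower Bounds on the Number of Nodes

Our lower bounds hold for a stronger relaxation. In the *strengthened LP* of a node, each LCI is replaced by the convex hull of all 0-1 points that satisfy that LCI and the fixings. This implies every cut derived from a single LCI, every cut derived from such a cut, and so on, at the node or at its ancestors. In particular, it implies the LCIs of every order.

The argument rests on one property that every LCI inherits from its cover.

**Proposition 10.** Suppose that all weights are at least $s$ and that $b\ge2s$. For every LCI $\alpha x\le\beta$, there is a $y\in B^n$ with $\alpha y\ge\beta-2$ and $ay\le b-2s$.

**Proof.** If $\beta=1$, take $y=0$. Otherwise, it suffices to find a tight point that contains two items with coefficient 1, and to remove them. If $|C_1|\ge3$, such a point is obtained by deleting one item of $C_1$ from $C_1\cup C_2$.

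If $|C_1|=2$, consider the first variable that is lifted down with a positive coefficient. Until then, the right-hand side is 1 and all coefficients are 0 or 1. An optimal solution of its lifting problem has value at least 2, so it contains two items with coefficient 1. Adding the items of $C_2$ that are lifted later gives the required tight point. ■

Call a valid inequality $\alpha x\le\beta$ with nonnegative integer data *$g$-coarse* if some $y\in B^n$ has $\alpha y\ge\beta-2$ and $ay\le b-3g$.

**Proposition 11.** There are an integer $K$ and an $\epsilon_0>0$, depending only on $\Delta$, with the following property. Let $p,q$ be distinct weights and $g=\gcd(p,q)$. Let $\bar x\in B^n$ have weight $b$. Let $U$ consist of $2K$ items of weight $p$ and $2K$ of weight $q$, with exactly $K$ of each in $\bar x$. Let $F$ be the set of 0-1 points that agree with $\bar x$ outside $U$. For $0<\epsilon\le\epsilon_0$, define

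$$x^*_j=\tfrac12+\epsilon\ \ (j\in U),\qquad x^*_j=\bar x_j\ \ (j\notin U).$$

Then $x^*\in conv\{x\in F:\alpha x\le\beta\}$ for every $g$-coarse inequality $\alpha x\le\beta$.

**Proof.** Suppose that $V\subseteq\{\pm1,\dots,\pm\Delta\}$ has elements of both signs. Then every integer combination of $V$ is a nonnegative integer combination, because $-v=(|v'|-1)v+|v|v'$ when $v$ and $v'$ have opposite signs. There are finitely many such sets. So there is a $Q\ge1$ such that, for each of them, every integer combination with value in $[1,3\Delta]$ can be written with multipliers in $\{0,\dots,Q\}$. Put $K=2Q\Delta^2+10\Delta$.

We first show that some $x^+\in F$ has $ax^+>b$ and $\alpha x^+\le\beta$. Suppose not.

Take $y$ as in the definition of $g$-coarse. After adding items to $y$, we may assume $b-3g-\Delta<ay\le b-3g$. Complementing $\bar x$ on the items of weight $p$ in $U$ changes neither its weight, nor $F$, nor $x^*$, and the same holds for $q$. So we may assume that $\bar x$ differs from $y$ on at least $K$ items of each of the two weights.

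Write $g=ip-jq$ with $0\le i,j\le\Delta$. Choose three disjoint changes of $\bar x$ within $U$, each adding $i$ items of weight $p$ and removing $j$ items of weight $q$. Each change alone gives a point of weight $b+g$, whose value is at least $\beta+1$ by assumption. Since $\alpha\bar x\le\beta$, the point $x$ obtained by making all three changes satisfies

$$ax=b+3g,\qquad\alpha x\ge3(\beta+1)-2\beta=\beta+3.$$

Consider the nonzero numbers $a_l(x_l-y_l)$, $l\in N$, and let $V$ be the set of values that occur at least $Q$ times. For each of $p$ and $q$, at least $K-3\Delta=2Q\Delta^2+7\Delta$ of these numbers have that absolute value. So $V$ contains one of $\pm p$ and one of $\pm q$.

The sum of all the numbers lies in $[0,7\Delta]$. If $V$ lacked one sign, the terms of that sign would total less than $Q\Delta^2$ in absolute value, and there would be fewer than $2Q\Delta^2+7\Delta$ terms. Hence $V$ has both signs. By the choice of $Q$, there is a set $S\subseteq N$ with

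$$\sum_{l\in S}a_l(x_l-y_l)=3g.$$

Interchange the coordinates of $x$ and $y$ on $S$. Both new points have weight at most $b$, but their values add up to $\alpha x+\alpha y\ge2\beta+1$. This contradicts validity, so $x^+$ exists.

Now work in the coordinates of $U$, and let $z=(\frac12,\dots,\frac12)$. We claim that $z$ is interior to $conv\big((F\cap P)\cup\{x^+\}\big)$. The points of $F$ of weight $b$ are closed under complementation on $U$, so $z$ is their average. An inequality $\pi x\le\pi_0$ that is valid for this hull and holds with equality at $z$ therefore holds with equality at all of them. Swapping two items of equal weight, and trading $q$ items of weight $p$ for $p$ items of weight $q$, shows that $\pi$ is a multiple of $a$ on $U$. The hull contains points that are lighter and heavier than $z$, so $\pi=0$. This proves the claim.

For a given $\Delta$, only finitely many such hulls can arise. So one $\epsilon_0>0$ places $x^*$ in all of them. Each point of $(F\cap P)\cup\{x^+\}$ satisfies $\alpha x\le\beta$, and the result follows. ■

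Call a node *open* if some point of weight $b$ respects its fixings and, for each of two distinct weights, has at least $K$ free variables equal to 0 and at least $K$ equal to 1. The ancestors of an open node are open. We can now prove the main result of this section.

**Theorem 12.** Let $A\subseteq W$ have $k\ge2$ elements, and suppose that

$$3\gcd(p,q)\le2\min A\quad\text{for all distinct }p,q\in A. \tag{7}$$

Then $T_W(n)=\Omega(2^{(1-1/k)n})$, even if strengthened LPs are used.

**Proof.** We may assume that $n=km$ with $m$ large. Take $m$ items of each weight in $A$. Let $b$ be a most frequent value of $ax$ on $B^n$, and let $X=\{x\in B^n:ax=b\}$. By Chebyshev's inequality, at least three quarters of all points have weight within $\Delta\sqrt n$ of the mean. Hence

$$|X|\ge\frac{2^n}{4\Delta\sqrt n}. \tag{8}$$

Only polynomially many points have weight less than $2\Delta$, so $b\ge2\Delta$.

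Put $\epsilon=\min\{\epsilon_0,1/(8K\Delta)\}$ and $\theta=\lceil1/\epsilon\rceil$, and consider the instance

$$\max\{\theta\,ax : ax\le b+\tfrac12,\ x\in B^n\}. \tag{9}$$

Its optimal value is $\theta b$. By (7) and Proposition 10, every LCI is $\gcd(p,q)$-coarse for all distinct $p,q\in A$. At an open node, Proposition 11 gives a point $x^*$ with

$$ax^*=b+2K(p+q)\epsilon\le b+\tfrac12.$$

This point is feasible for the strengthened LP and has value at least $\theta b+1$. So an open node is never a leaf.

It remains to count open nodes. Let $\ell$ be a constant to be chosen, and let $D=(k-1)m-k\ell$. Given a search tree, extend it arbitrarily below its leaves so that it is complete to depth $D$. Every open node of the extended tree belongs to the original tree.

A node at depth $D$ has $r=m+k\ell$ free variables, so at least two weights have $\ell$ or more free items each. At each such node, mark $\ell$ free items of each of two such weights. Call an assignment to the marked items *bad* if, for one of the two weights, it has fewer than $K$ zeros or fewer than $K$ ones. The fraction $\eta$ of bad assignments tends to 0 as $\ell$ grows. Choose $\ell$ so that $\eta\le1/(8\Delta\sqrt k)$.

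No point of $X$ contains another. By Sperner's theorem [14], a face of the cube with $r'\ge m$ free variables contains at most

$$\binom{r'}{\lfloor r'/2\rfloor}\le\frac{2^{r'}}{\sqrt m}$$

points of $X$. Apply this with $r'=r-2\ell$ to every bad assignment at every node of depth $D$. In total, at most $\eta2^n/\sqrt m\le2^n/(8\Delta\sqrt n)$ points of $X$ have a bad assignment at their node.

By (8), at least $2^n/(8\Delta\sqrt n)$ points of $X$ remain, and each lies in an open node. A node at depth $D$ contains at most $2^r/\sqrt m$ of them. The number of open nodes is therefore at least

$$\frac{2^D}{8\Delta\sqrt k}=\Omega(2^{(1-1/k)n}).\qquad■$$

**Theorem 13.** Let $W$ be a finite set of positive integers.

1. If $W$ is a chain, then $T_W(n)=O(1)$. Otherwise, $T_W(n)=\Omega(2^{n/2})$.
2. If $W$ has width 2, then $T_W(n)=\Theta(2^{n/2})$.
3. If $W=\{1,\dots,\Delta\}$, then $T_W(n)=\Theta(2^{(1-1/\lceil\Delta/2\rceil)n})$.

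These statements remain true if LCIs of every order are allowed.

**Proof.** If $p<q$ and $p$ does not divide $q$, then $\gcd(p,q)\le p/2$, so $\{p,q\}$ satisfies (7). Statements 1 and 2 follow from Theorems 9 and 12.

For Statement 3, grouping numbers by their odd part splits $\{1,\dots,\Delta\}$ into $\lceil\Delta/2\rceil$ chains, and Theorem 9 gives the upper bound. The lower bound is trivial for $\Delta\le2$. Otherwise, let $A$ consist of the $\lceil\Delta/2\rceil$ integers in $(\Delta/2,\Delta]$. For $p<q$ in $A$, we have $q<2p$, so $q/\gcd(p,q)\ge3$. Hence $3\gcd(p,q)\le\Delta<2\min A$, and Theorem 12 applies. ■

In particular, LCIs and bounds do not always describe $conv(P)$ when $W$ is not a chain. So the chains in Theorem 5 are the only finite sets with that property.

**Example 2.** The instances of [7] have $12m$ items of weight 2, $8m$ items of weight 3, and $b=6m$. Their row and objective are

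$$\sum_j(2^ma_j-\delta_j)x_j\le6m2^m,\qquad\sum_j(\theta a_j-\xi_j)x_j,$$

where $1\le\delta_j\le2^{m-1}/(3m)$, $1\le\xi_j\le2^m$, and $\theta=(60m2^m)^{20m+1}$.

For large $m$, every node of depth at most $m$ is open: choose $K$ or $K+1$ free items of weight 3 so that the remaining capacity is even, and fill it with items of weight 2. In Proposition 11, choose $\epsilon$ so that $ax^*=6m+2^{-m}$. Then $x^*$ satisfies the row, because $\sum_j\delta_jx^*_j\ge1$. Its value is at least $6m\theta+\theta2^{-m}-20m2^m\ge6m\theta+1$, whereas the optimum is at most $6m\theta$. Thus, for large $m$, the bound of $2^m$ nodes proved in [7] for simple LCIs holds for all LCIs of every order.

Finally, we show that the upper bounds depend on down-lifting.

**Theorem 14.** Let $W=\{1,d\}$ with $d\ge2$. With all LCIs, every $W$-instance is solved at the root. If a node may use only simple LCIs of any order, generated from its own reduced knapsack or that of an ancestor, then some $W$-instances require $\Omega(2^{n/7})$ nodes.

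**Proof.** The first statement follows from Theorem 5. For the second, use (9) with $m$ items of weight 1, $6m$ items of weight $d$, and $b=3md$, where $m$ is large. Consider a node of depth at most $m-2K-d$.

Set between $K$ and $K+d-1$ of its free unit items to 1, so that the total number of unit items selected is divisible by $d$. Completing this to weight $b$ requires a total of between $2m$ and $3m$ items of weight $d$. At most $m$ of the $6m$ items of weight $d$ are fixed, so the node is open.

At this node and its ancestors, the reduced capacity is at least $2md$. Every cover of a reduced knapsack therefore contains at least three items of weight $d$. Extend a simple LCI of the reduced knapsack to an LCI $\alpha x\le\beta$ of $P$, as in Proposition 1. Removing three such items from $C_1\cup C_2$ gives a point $y$ with $\alpha y=\beta-2$ and $ay\le b-2d\le b-3$. So the LCI is 1-coarse.

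Proposition 11 now shows, as in the proof of Theorem 12, that the node is not a leaf, even with cuts of higher order. The tree has at least $2^{m-2K-d}$ nodes. ■

Note that the coefficients in (9) are bounded and $b=O(n)$. The input length is thus $t=O(n)$, and the trees have $2^{\Omega(t)}$ nodes, compared with $2^{\Omega(t^{1/3})}$ in [7].

These instances need slack in the row, since the inequality $ax\le b$ would solve them at the root. The form of the slack is unimportant. Any row for $P$ that is strict at all points of weight $b$ can be used, after decreasing $\epsilon$ and increasing $\theta$.

Theorems 9 and 12 determine $T_W(n)$ up to a constant factor whenever $W$ is a chain or contains $\omega$ weights that satisfy (7). For the remaining sets, we have shown only that $T_W(n)$ lies between $\Omega(2^{n/2})$ and $O(2^{(1-1/\omega)n})$.

## References

1. E. BALAS and E. ZEMEL, 1980. An Algorithm for Large Zero-One Knapsack Problems, *Operations Research 28*, 1130–1154.
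2. W.-K. CHEN and Y.-H. DAI, 2021. On the Complexity of Sequentially Lifting Cover Inequalities for the Knapsack Polytope, *Science China Mathematics 64*, 211–220.
3. V. CHVÁTAL, 1980. Hard Knapsack Problems, *Operations Research 28*, 1402–1411.
4. G. DAHL and N. FOLDNES, 2003. Complete Description of a Class of Knapsack Polytopes, *Operations Research Letters 31*, 335–340.
5. R.P. DILWORTH, 1950. A Decomposition Theorem for Partially Ordered Sets, *Annals of Mathematics 51*, 161–166.
6. F. EISENBRAND and R. WEISMANTEL, 2020. Proximity Results and Faster Algorithms for Integer Programming Using the Steinitz Lemma, *ACM Transactions on Algorithms 16*, Article 5.
7. Z. GU, G.L. NEMHAUSER, and M.W.P. SAVELSBERGH, 1999. Lifted Cover Inequalities for 0-1 Integer Programs: Complexity, *INFORMS Journal on Computing 11*, 117–123.
8. C. HOJNY and C. ROY, 2024. Computational Aspects of Lifted Cover Inequalities for Knapsacks with Few Different Weights, arXiv:2412.14919.
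9. B. HUNSAKER and C.A. TOVEY, 2005. Simple Lifted Cover Inequalities and Hard Knapsack Problems, *Discrete Optimization 2*, 219–228.
10. R.G. JEROSLOW, 1974. Trivial Integer Programs Unsolvable by Branch-and-Bound, *Mathematical Programming 6*, 105–109.
11. M. LAURENT and A. SASSANO, 1992. A Characterization of Knapsacks with the Max-Flow-Min-Cut Property, *Operations Research Letters 11*, 105–110.
12. G.L. NEMHAUSER and L.A. WOLSEY, 1988. *Integer and Combinatorial Optimization*, John Wiley and Sons, New York.
13. Y. POCHET and R. WEISMANTEL, 1998. The Sequential Knapsack Polytope, *SIAM Journal on Optimization 8*, 248–264.
14. E. SPERNER, 1928. Ein Satz über Untermengen einer endlichen Menge, *Mathematische Zeitschrift 27*, 544–548.
15. R. WEISMANTEL, 1996. Hilbert Bases and the Facets of Special Knapsack Polytopes, *Mathematics of Operations Research 21*, 886–904.
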